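\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,times}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}[1]{\textup{\texttt{#1}}}
\newcommand{\yes}{\textup{\textsf{yes}}}
\newcommand{\no}{\textup{\textsf{no}}}

\title{A Short Proof of Logarithmic Regret for Multi-Player Bandits without Collision Sensing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Combes and Trinh proved a logarithmic regret bound for multi-player bandits without collision sensing, in which the players know only the number of arms and the horizon, and a poor worst arm does no harm. We give a short, self-contained proof of this guarantee. It uses a simpler algorithm, whose only messages are yes/no votes. The players obtain their ranks by racing for a single arm, and they refine a shared confidence interval for each arm with one vote per phase. The only result we quote is Hoeffding's inequality. The bound also improves slightly: a squared logarithm of the inverse gap becomes a single logarithm.
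\end{abstract}

\section{Introduction and Contribution}

\subsection{Multi-player Bandits}

There are $K$ arms and $M$ players, with $1 \le M < K$. In slot $t=1,2,\dots$, arm $k$ holds a Bernoulli reward $X_k(t)$ of unknown mean $\mu_k$, and different slots are independent. Player $m$ selects an arm $\pi_m(t)$ and earns
$$
r_m(t) = X_{\pi_m(t)}(t)\,[1-\eta_{\pi_m(t)}(t)],
$$
where $\eta_k(t)$ equals $1$ if two or more players select arm $k$ in slot $t$ (a collision), and $0$ otherwise.

\subsection{No Collision Information}

A player sees only its own rewards, so a collision looks exactly like an unlucky draw. The players start together, use the same arm labels, and know $K$ and the horizon $T$. They know neither $M$ nor anything about the means. They have no identifiers, and they all run the same algorithm with independent private randomness.

\subsection{Regret Minimization}

Let $\mu_{(1)} \ge \dots \ge \mu_{(K)}$ be the ordered means. As in \cite{huang}, we assume that the gap $\Delta = \mu_{(M)} - \mu_{(M+1)}$ is positive. The regret of slot $t$ is
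$$
\rho(t) = \sum_{m=1}^M \mu_{(m)} - \sum_{m=1}^M \mu_{\pi_m(t)}[1-\eta_{\pi_m(t)}(t)].
$$
Players who do not collide occupy distinct arms, so
\begin{equation}\label{eq:slot}
0 \le \rho(t) \le M\mu_{(1)}.
\end{equation}
The selections made in a slot are independent of the rewards held by the arms in that slot. The expected regret is therefore
$$
R(T) = \sum_{t=1}^T \sum_{m=1}^M \big(\mu_{(m)} - \EE\, r_m(t)\big) = \EE \sum_{t=1}^T \rho(t).
$$

\subsection{Related Work}

The centralized problem goes back to \cite{anantharam}. Players who sense collisions can use them as bits and match the centralized rate \cite{boursier,wang_dpe}. Without sensing, the first logarithmic bounds \cite{lugosi,boursier,shi_ec} either need prior knowledge of the means or grow like $1/\Delta^2$. Huang, Combes and Trinh \cite{huang} removed both restrictions. Their main theorem provides an algorithm with inputs $K$ and $T$ for which, up to universal constants,
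\begin{equation}\label{eq:hct}
R(T) = O\Big( \sum_{k>M} \frac{\ln T}{\mu_{(M)}-\mu_{(k)}} + K^2 M \ln T + K M^2 \Big(\ln \frac{1}{\Delta}\Big)^2 \ln T \Big).
\end{equation}
We know of no other proof of \eqref{eq:hct}. Later work allows an unknown collision reward, with a larger leading term \cite{pacchiano}, or adversarial rewards, with labeled players and regret of order $\sqrt{T}$ up to logarithms \cite{gan}. See \cite{survey} for a survey.

We reuse several ideas. The most important is due to \cite{huang}: all communication goes through one good arm, found by a doubling search in which any player can veto an arm by occupying it. Our Step 1 is a streamlined form of that search, and our vote is its confirmation mechanism. A vote can also be seen as one round of the beeping model \cite{cornejo}. Staying on an arm after a success is the rule of Musical Chairs \cite{rosenski,lugosi}. Successive accepts and rejects come from \cite{bubeck}, and were run on a state common to all players in \cite{boursier}. Dividing the undecided arms among the agents appears in \cite{wang_distributed}. Encoding an estimate relative to the previous one, with a bounded number of bits, appears in \cite{shi_beacon,faizal}.

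\subsection{Our Contribution}

We prove that \eqref{eq:hct} is achievable, in the same model and with the same inputs. The theorem of \cite{huang} is stated for the algorithm of that paper. We simplify the algorithm along with the proof, and do not reanalyze the original pseudo-code. Table~\ref{tab:compare} compares the two arguments. The savings come from three observations.

(i) \emph{A race has only one winner.} If the first player to be rewarded by an arm stays on it, nobody else can be rewarded by it. So $M$ races hand out the ranks $1,\dots,M$, and counting the races gives $M$. This replaces virtual arms, the two kinds of ranks, and the counting of players by sequential hopping.

(ii) \emph{Estimates need not be transmitted.} To shrink a shared confidence interval by a constant factor, it suffices to know whether one empirical mean lies above its midpoint. That takes one vote. There is no leader, no encoding of numbers or sets, and no aggregation of estimates.

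(iii) \emph{One threshold decides all arms.} This keeps every undecided arm close to $\mu_{(M)}$. A single inequality then accounts both for the suboptimal arms that are played and for the optimal arms that are left out.

\begin{table}[h]
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
 & Huang et al.\ \cite{huang} & This paper \\
\hline
Inputs & $K$, $T$ & $K$, $T$ \\
Third regret term & $KM^2 (\ln \frac{1}{\Delta})^2 \ln T$ & $KM^2 \ln \frac{2}{\Delta} \ln T$ \\
Main steps & four & three \\
Messaging subroutines & six & one \\
Messages & real numbers, integers, sets & yes/no \\
Results quoted & Chernoff, Hoeffding, analysis in \cite{boursier} & Hoeffding \\
\hline
\end{tabular}
\end{center}
\caption{The two proofs. The first two regret terms are the same up to constants.}
\label{tab:compare}
\end{table}

\section{Algorithm and Analysis}

Throughout, $T \ge 2$ and $L = 2 \ln T$, so that $L > 1$. We describe the vote and then the three steps, each from the viewpoint of one player. The lemmas are proved in the appendix.

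The algorithm divides time into \emph{blocks} of four kinds: votes, tests, races and batches. For each kind we define an unlikely event, called a \emph{failure}, which is used only in the analysis. A subroutine that all players start together is \emph{safe with cost $C$} if it has two properties:
\begin{itemize}
\item As long as no block has failed, the players either all leave the subroutine or all start the same next block. Given the past, this block fails with probability at most $2Me^{-L}$.
\item The blocks before the first failure (all blocks, if none fails) have total regret at most $C$.
\end{itemize}
After a failure an instruction may become meaningless. A player who meets such an instruction selects arm $1$ forever.

\subsection{The Basic Operation: Voting}

A \emph{channel} is a pair $(g,\tau)$ made of an arm and a positive integer. It is \emph{reliable} if $\tau \mu_g \ge 3L$. A player \emph{avoids} $g$ by selecting the first arm other than $g$. It \emph{probes $g$ at rate $1/N$} by selecting $g$ with probability $1/N$ and avoiding $g$ otherwise, independently in each slot. A \emph{hit} is a reward of $1$ received from arm $g$. Here $N$ is a common upper bound on $M$. We take $N=K$ until $M$ is known, and $N=M$ afterwards.

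In a vote each player holds an answer, \yes{} or \no{}, and wants to learn whether anyone holds \yes{}. Those who do occupy $g$, and the others probe it. The vote is \emph{correct} if all players return \yes{} when someone holds \yes{}, and all return \no{} otherwise. It \emph{fails} if the channel is reliable and the vote is not correct.

\begin{lemma}\label{lem:vote}
If all players start \alg{Vote} together, with the same $g$, $\tau$ and $N \ge M$, then it fails with probability at most $Me^{-L}$.
\end{lemma}

\begin{algorithm}[H]
\caption{\alg{Vote}$(g,\tau,N,b)$}
\begin{algorithmic}
\REQUIRE $(g,\tau)$: channel, $N$: upper bound on $M$, $b$: the player's answer
\IF{$b$ is \yes{}}
  \STATE Select $g$ for $N\tau$ slots, then {\bf return} \yes{}
\ELSE
  \STATE Probe $g$ at rate $1/N$ for $N\tau$ slots
  \STATE {\bf return} \no{} if I got a hit, and \yes{} otherwise
\ENDIF
\end{algorithmic}
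\end{algorithm}

\subsection{Step 1: Agreement on a Channel}

The players go through the channels in a fixed order. They \emph{test} each one by counting hits, and adopt the first one to which nobody objects. A test \emph{fails} in either of two cases:
\begin{itemize}
\item $\tau\mu_g < 3L$ and some player gets at least $6L$ hits;
\item $\tau\mu_g \ge 36L$ and some player gets fewer than $6L$ hits.
\end{itemize}
Between these two ranges the counts may be anything, because the channel is then reliable and the vote produces agreement.

\begin{lemma}\label{lem:channel}
\alg{FindChannel} is safe with cost $288K^2ML$. If none of its blocks fails, all players return the same channel $(g,\tau)$, and
\begin{equation}\label{eq:channel}
3L \le \tau\mu_g \le \tau\mu_{(1)} \le 72L.
\end{equation}
\end{lemma}

\begin{algorithm}[H]
\caption{\alg{FindChannel}}
\begin{algorithmic}
\ENSURE $(g,\tau)$: a reliable channel
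\FOR{$\tau = 1,2,4,8,\dots$}
  \FOR{$g = 1,\dots,K$}
    \STATE Probe $g$ at rate $1/K$ for $K\tau$ slots, $Z \gets$ my number of hits \quad {\it \# test}
    \STATE {\bf if} \alg{Vote}$(g,\tau,K,\text{``is $Z<6L$?''})$ is \no{} {\bf then return} $(g,\tau)$
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Step 2: Ranks and Number of Players}

In the $i$-th \emph{race}, the players without a rank probe $g$ and the others avoid it. A player who gets a hit takes rank $i$ and occupies $g$ until the race ends. A vote then reveals whether anyone is still unranked. A race \emph{fails} if nobody gets a hit.

\begin{lemma}\label{lem:ranks}
Suppose that all players start \alg{AssignRanks} together, with a common channel satisfying \eqref{eq:channel}. Then it is safe with cost $144KM^2L$. If none of its blocks fails, all players return the true value of $M$, and their ranks are $1,\dots,M$ in some order.
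\end{lemma}

\begin{algorithm}[H]
\caption{\alg{AssignRanks}$(g,\tau)$}
\begin{algorithmic}
\ENSURE the player's rank and the number of players
\STATE $j \gets 0$ \quad {\it \# no rank yet}
\FOR{$i = 1,2,\dots$}
  \STATE {\it \# race for rank $i$}
  \FOR{each of $K\tau$ slots}
    \STATE {\bf if} $j=0$ {\bf then} probe $g$ at rate $1/K$, and set $j \gets i$ in case of a hit
    \STATE {\bf else if} $j=i$ {\bf then} select $g$
    \STATE {\bf else} avoid $g$
  \ENDFOR
  \STATE {\bf if} \alg{Vote}$(g,\tau,K,\text{``is $j=0$?''})$ is \no{} {\bf then return} $(j,i)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Step 3: Finding the Best Arms}

Each player stores a set $S$ of accepted arms, a disjoint set $A$ of undecided arms, and an interval $[x_k-\eps,x_k+\eps]$ for the mean of each $k \in A$. These variables depend only on the results of votes, so correct votes keep them identical for all players.

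In each phase the players cover $A$ with groups of $M-|S|$ arms. For each group $B$ they play a \emph{batch}, in which they occupy the $M$ arms of $S \cup B$ in the order of their ranks. They then vote once on each undecided arm, which removes a quarter of its interval. Finally, they decide the arms that are far from an estimate $\theta$ of $\mu_{(M)}$. A batch \emph{fails} if the average reward of some player differs from the mean of its arm by more than $\eps/2$. Sets of arms are always listed by increasing label.

\begin{lemma}\label{lem:best}
Suppose that all players start \alg{FindBestArms} together, with a common channel satisfying \eqref{eq:channel}, the true value of $M$, and ranks $1,\dots,M$. Then it is safe with cost
$$
768 \sum_{k>M} \frac{L}{\mu_{(M)}-\mu_{(k)}} + 360KM^2L \ln\frac{2}{\Delta}.
$$
If none of its blocks fails, the players return the $M$ best arms, one each.
\end{lemma}

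\begin{algorithm}[H]
\caption{\alg{FindBestArms}$(g,\tau,j,M)$}
\begin{algorithmic}
\ENSURE the arm assigned to the player of rank $j$
\STATE $S \gets \emptyset$, $A \gets \{1,\dots,K\}$, $\eps \gets 1/2$, $x_k \gets 1/2$ for all $k$
\WHILE{$|S|+|A| > M$}
  \STATE $d \gets M-|S|$, $n \gets \lceil 2L/\eps^2 \rceil$
  \STATE Cut $A$ into consecutive groups of $d$ arms, filling up the last group with the first arms of $A$ if needed
  \FOR{each group $B$}
    \STATE Select the $j$-th arm of $S \cup B$ for $n$ slots, record the average reward \quad {\it \# batch}
  \ENDFOR
  \FOR{$k \in A$}
    \STATE $b \gets$ ``did I record an average above $x_k$ on arm $k$ in this phase?''
    \STATE {\bf if} \alg{Vote}$(g,\tau,M,b)$ is \yes{} {\bf then} $x_k \gets x_k+\eps/4$ {\bf else} $x_k \gets x_k-\eps/4$
  \ENDFOR
  \STATE $\eps \gets 3\eps/4$, $\theta \gets$ the $d$-th largest entry of $(x_k)_{k \in A}$
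  \STATE $S \gets S \cup \{k \in A : x_k-\theta > 2\eps\}$, $A \gets \{k \in A : |x_k-\theta| \le 2\eps\}$
\ENDWHILE
\STATE {\bf return} the $j$-th arm of $S \cup A$
\end{algorithmic}
\end{algorithm}

\subsection{Putting it all Together}

Algorithm~\ref{alg:main} runs the three steps in turn, and is interrupted when the horizon is reached.

\begin{algorithm}[H]
\caption{The complete algorithm}
\label{alg:main}
\begin{algorithmic}
\REQUIRE $K$: number of arms, $T$: horizon
\STATE $(g,\tau) \gets$ \alg{FindChannel}
\STATE $(j,\hat{M}) \gets$ \alg{AssignRanks}$(g,\tau)$
\STATE $f \gets$ \alg{FindBestArms}$(g,\tau,j,\hat{M})$
\STATE Select arm $f$ in all remaining slots
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
For all $1 \le M < K$, all $T \ge 2$ and all means with $\Delta > 0$, Algorithm~\ref{alg:main} satisfies
$$
R(T) \le 1536 \sum_{k>M} \frac{\ln T}{\mu_{(M)}-\mu_{(k)}} + 868K^2M \ln T + 720KM^2 \ln\Big(\frac{2}{\Delta}\Big) \ln T.
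$$
In particular, it satisfies \eqref{eq:hct}.
\end{theorem}

\noindent{\bf Proof.} For the analysis, let the algorithm continue past slot $T$. Let $F$ be the event that one of its first $T$ blocks fails. In the absence of failures, each step supplies the hypotheses of the next, so Lemmas~\ref{lem:channel}, \ref{lem:ranks} and~\ref{lem:best} apply in turn. Summing over the position of the first failure gives $\PP(F) \le 2MTe^{-L} = 2M/T$. By \eqref{eq:slot}, the event $F$ contributes at most $MT\,\PP(F) \le 2M^2$ to $R(T)$.

Every block lasts at least one slot. Outside $F$, each slot $t \le T$ therefore either lies in a block that precedes any failure, or comes after the players have settled on the $M$ best arms. Slots of the second kind have no regret. Since $\rho \ge 0$, the sum $\sum_{t \le T}\rho(t)$ is at most the sum of the three costs. The stated bound follows from $L = 2\ln T$ and
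$$
288K^2ML + 144KM^2L + 2M^2 \le 434K^2ML.
$$
To obtain \eqref{eq:hct}, put $u = \ln(1/\Delta)$. Then $\ln(2/\Delta) = \ln 2 + u \le 1+u^2$, and $KM^2 \le K^2M$. \hfill$\square$

\section{Conclusion}

The veto that \cite{huang} uses to agree on a good arm suffices for all later communication as well. Combined with races and one-bit interval updates, it yields the guarantee of \cite{huang} by an elementary argument, with $\ln(2/\Delta)$ in place of $(\ln(1/\Delta))^2$. We chose the constants for ease of checking, and we make no claim about empirical performance.

\appendix

\section{Proofs}

The probability of an event concerning a block is always conditional on the history before that block.

\subsection{Technical Results}

\begin{proposition}[Hoeffding's Inequality \cite{hoeffding}]\label{prop:hoeffding}
If $\hat\mu$ is the average of $n$ independent random variables in $[0,1]$ with mean $\mu$, then $\PP(|\hat\mu-\mu| > a) \le 2e^{-2na^2}$ for all $a>0$.
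\end{proposition}

\begin{proposition}[Number of Hits]\label{prop:hits}
Let $N \ge M$. Suppose that for $N\tau$ slots a fixed nonempty set of players probe $g$ at rate $1/N$, while the others avoid $g$. Let $Z$ be the number of hits of a given probing player.
\begin{itemize}
\item[(a)] If $\tau\mu_g \ge 3L$, then $\PP(Z=0) \le e^{-L}$.
\item[(b)] If $\tau\mu_g < 3L$, then $\PP(Z \ge 6L) \le e^{-L}$.
\item[(c)] If $\tau\mu_g \ge 36L$, then $\PP(Z < 6L) \le e^{-L}$.
\end{itemize}
\end{proposition}

\noindent{\bf Proof.} If $s \le N$ players probe, then $Z$ is binomial with $N\tau$ trials and success probability $q = \frac{\mu_g}{N}(1-\frac1N)^{s-1}$, where $0^0=1$. Since $(1-\frac1N)^{N-1} \ge 1/e > 1/3$, its mean $\lambda$ lies in $[\tau\mu_g/3,\tau\mu_g]$. For $z \ge 0$,
$$
\EE\, z^Z = (1+(z-1)q)^{N\tau} \le e^{(z-1)\lambda}.
$$
Taking $z=0$ gives (a). For (b) and (c), apply Markov's inequality with $z=2$ and $z=1/2$ respectively, and use $e^4 < 2^6 < e^5$:
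$$
\PP(Z \ge 6L) \le 2^{-6L}e^{\lambda} \le e^{-4L+3L}, \qquad
\PP(Z < 6L) \le 2^{6L}e^{-\lambda/2} \le e^{5L-6L}. \eqno\square
$$

\subsection{Proof of Lemma~\ref{lem:vote}}

If some player holds \yes{}, it occupies $g$ in every slot. No probing player can then get a hit, so all players return \yes{}. If all hold \no{} and the channel is reliable, each player returns \yes{} with probability at most $e^{-L}$, by Proposition~\ref{prop:hits}(a). A union bound over the players gives the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:channel}}

{\bf Agreement.} A test that all players start together fails with probability at most $Me^{-L}$, by Proposition~\ref{prop:hits}(b,c). By Lemma~\ref{lem:vote}, the same bound holds for the vote that follows. Suppose that neither fails.

If the channel is not reliable, every player has $Z<6L$, so every player gets \yes{} from the vote and continues. If the channel is reliable, the vote is correct, so the players all continue or all leave. If $\tau\mu_g \ge 36L$, every player has $Z \ge 6L$, so they all leave. By induction the players stay together, and they can only return a reliable channel.

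\medskip\noindent{\bf Cost.} Let $\tau^\star$ be the smallest power of two with $\tau^\star\mu_{(1)} \ge 36L$. It exists because $\mu_{(1)} \ge \Delta > 0$. It is at least $2$, so minimality gives $\tau^\star\mu_{(1)} < 72L$. In the absence of failures, the players leave at the latest when $\tau=\tau^\star$ and $g$ is a best arm. This proves \eqref{eq:channel}. Each value of $\tau$ takes at most $2K^2\tau$ slots, so at most $4K^2\tau^\star$ slots are used. By \eqref{eq:slot}, their regret is at most $4K^2\tau^\star M\mu_{(1)} \le 288K^2ML$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:ranks}}

{\bf One winner per race.} Suppose that race $i \le M$ starts with exactly $i-1$ ranked players, as is the case for $i=1$. Until the first hit, the players behave as in Proposition~\ref{prop:hits} with $N=K$. By part (a), the race fails with probability at most $e^{-L}$.

Otherwise, consider the first slot with a hit. The player who gets it is alone on $g$ in that slot, and occupies $g$ in all later slots of the race. Hence no other player gets a hit, and exactly one player takes rank $i$. The vote that follows fails with probability at most $Me^{-L}$. If it does not fail, all players start race $i+1$ when $i<M$, and all leave when $i=M$.

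\medskip\noindent{\bf Cost.} At most $2M$ blocks of $K\tau$ slots precede the first failure or the end of the subroutine. By \eqref{eq:slot} and \eqref{eq:channel}, their regret is at most $2MK\tau \cdot M\mu_{(1)} \le 144KM^2L$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:best}}

Let $G = \{k : \mu_k \ge \mu_{(M)}\}$. Since $\Delta>0$, this set consists exactly of the $M$ best arms. We show that, as long as no block fails, the players evaluate the loop condition together, with the same $S$, $A$, $x$ and $\eps$, and that at these times:
\begin{itemize}
\item[(I1)] $|x_k-\mu_k| \le \eps$ for $k \in A$;
\item[(I2)] $\mu_k > \mu_{(M)}$ for $k \in S$, and $\mu_k < \mu_{(M)}$ for $k \notin S \cup A$;
\item[(I3)] $|\mu_k-\mu_{(M)}| \le 4\eps$ for $k \in A$.
\end{itemize}
All three hold initially. By (I2), the set $A$ contains every arm of mean $\mu_{(M)}$, and $S \subsetneq G \subseteq S \cup A$. Hence $d = M-|S| = |G \cap A| \ge 1$, and $\mu_{(M)}$ is the $d$-th largest mean in $A$. Moreover, a new phase starts if and only if $A$ contains an arm outside $G$. Otherwise $S \cup A = G$, and the players return the $M$ best arms, one each.

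\medskip\noindent{\bf Failure probabilities.} In a phase we have $1 \le d < |A|$. So each group has $d$ distinct arms, and each arm of $A$ lies in one or two groups. Since $|S \cup B| = M$ and the ranks are distinct, a batch has no collisions. By Proposition~\ref{prop:hoeffding}, it fails with probability at most $2Me^{-n\eps^2/2} \le 2Me^{-L}$. The votes are covered by Lemma~\ref{lem:vote}.

\medskip\noindent{\bf Induction step.} Consider a phase without failures. Its votes are correct, so all players make the same updates. Let $k \in A$. At least one average is recorded on arm $k$, and every such average is within $\eps/2$ of $\mu_k$. Together with (I1), this gives, for the values before the update,
$$
\mu_k \in
\begin{cases}
[x_k-\eps/2,\; x_k+\eps] & \text{if the vote on $k$ returns \yes{},}\\
[x_k-\eps,\; x_k+\eps/2] & \text{if it returns \no{}.}
\end{cases}
$$
These intervals have midpoints $x_k \pm \eps/4$ and radius $3\eps/4$. So (I1) holds for the updated $x$ and $\eps$, on the set $A$ with which the phase began.

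Moving each entry of a list by at most $\eps$ moves its $d$-th largest entry by at most $\eps$. With the updated values we therefore have $|\theta-\mu_{(M)}| \le \eps$, and
$$
\big|(x_k-\theta) - (\mu_k-\mu_{(M)})\big| \le 2\eps \qquad \text{for all } k \in A.
$$
If $|x_k-\theta| > 2\eps$, then $\mu_k-\mu_{(M)}$ is nonzero and has the sign of $x_k-\theta$, which preserves (I2). Otherwise $|\mu_k-\mu_{(M)}| \le 4\eps$, which is (I3).

\medskip\noindent{\bf Cost of the batches.} From now on, $\eps$ denotes the value at the start of a phase. The sets $G \setminus (S \cup B)$ and $B \setminus G$ have the same size, and both lie in $A$. By (I3), each slot of the batch for $B$ has regret
$$
\sum_{k \in G \setminus (S \cup B)} \mu_k - \sum_{k \in B \setminus G} \mu_k \le 8\eps\,|B \setminus G|.
$$
Charge $8\eps$ to each arm of $B \setminus G$. An arm lies in at most two groups, and $n \le 3L/\eps^2$, so it is charged at most $48L/\eps$ per phase. By (I3), an arm $k \notin G$ is charged only in phases with $1/\eps \le 4/(\mu_{(M)}-\mu_k)$. The values of $1/\eps$ grow geometrically with ratio $4/3$, so their sum is at most four times the last one. The total charge of arm $k$ is thus at most $768L/(\mu_{(M)}-\mu_k)$. Summing over $k \notin G$ gives the first term of the cost.

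\medskip\noindent{\bf Cost of the votes.} Phase $p = 0,1,\dots$ starts only if $A$ contains an arm outside $G$. By (I3), this requires $\Delta \le 4\eps = 2(3/4)^p$. The number of phases is therefore at most
$$
1 + \frac{\ln(2/\Delta)}{\ln(4/3)} \le 5\ln\frac{2}{\Delta},
$$
where we used $\Delta \le 1$. In particular, the subroutine ends if no block fails. A phase has at most $K$ votes. By \eqref{eq:slot} and \eqref{eq:channel}, each has regret at most $M\tau \cdot M\mu_{(1)} \le 72M^2L$. Multiplying these three bounds gives the second term of the cost. \hfill$\square$

\end{document}
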